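# Orbital Stabilization of Networks of Point-to-Point Maneuvers: How Many May Leave an Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one continuous static state feedback can make a finite network of point-to-point maneuvers of a smooth control-affine system asymptotically stable. The key quantity is the number $d$ of maneuvers that leave an equilibrium. For feedback that is locally Lipschitz away from the equilibria, $d=1$ is necessary wherever Brockett's condition fails, and $d\le2$ is necessary at a linearly stabilizable equilibrium of a single-input system. We prove two converses. For regularly parameterized maneuvers that meet at nonzero angles at linearly stabilizable equilibria, two inputs always suffice for exponential stabilization by Lipschitz feedback. For one input we give an exact criterion among such feedbacks that are directionally differentiable at the equilibria. If $d=1$ everywhere, no stabilizability is needed: finite-time maneuvers can be stabilized under a rank condition and a monotonicity condition. Applying this to a small homoclinic maneuver, we show that every locally controllable equilibrium satisfying the Lie algebra rank condition is reached in finite time, from a full neighborhood, under some continuous static feedback. The equilibrium is not made Lyapunov stable, but the solutions can be kept in any prescribed ball around it.

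## 1 Introduction

A robot is seldom built for a single motion. It usually has several rest positions and a library of *point-to-point* (PtP) maneuvers between them, which together form a directed graph in state space. Such a library is normally executed by a supervisor that switches between local controllers (Burridge et al., 1999; Frazzoli et al., 2005).

For one maneuver, both the supervisor and the clock can be removed. Hauser and Hindman (1995) converted tracking controllers into static feedback that stabilizes an equilibrium-free orbit. Sætre and Shiriaev (2021) carried this over to a PtP maneuver between two linearly stabilizable equilibria. They gave sufficient conditions, in the form of a differential matrix inequality, for a Lipschitz feedback to make the maneuver an exponentially stable heteroclinic orbit. They also argued for methods covering more general behaviors, and proposed finite-time maneuvers as a remedy for slow departure.

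We study the same question for a whole library. Brockett's (1983) necessary condition for stabilizing a point has been extended to submanifolds and compact sets (Mansouri, 2007; Kvalheim and Koditschek, 2022; Kvalheim, 2023). These tests do not use the motion prescribed on the set, and they produce no feedback. Directed graphs have also been realized as heteroclinic networks (Ashwin and Postlethwaite, 2013; Garrido-da-Silva and Soares, 2026), but there the connecting orbits are chosen together with the vector field. Here both the plant and the maneuvers are given.

Networks turn out to differ from single maneuvers in two opposite ways. The double integrator has three maneuvers that can be stabilized separately but not together. On the other hand, a cycle of maneuvers can be stabilizable when none of its maneuvers or equilibria is.

The second fact bears on an older problem. A controllable equilibrium need not be stabilizable by continuous static feedback, and the general remedies are time-varying feedback (Coron, 1995) and discontinuous feedback (Clarke et al., 1997; Ancona and Bressan, 1999). Conditions of Brockett's type remain necessary for global attractivity in $\mathbb R^n$ (Orsi et al., 2003). We show that they are no obstacle to local attractivity.

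**Contributions.**

1. A necessary condition on the number of maneuvers leaving an equilibrium; see Theorem 1.
2. Stabilizability, with two or more inputs, of every network of regular maneuvers meeting at nonzero angles at linearly stabilizable equilibria. For one input we obtain an exact criterion in a class that contains the continuous piecewise smooth feedbacks; see Theorem 2.
3. Stabilizability of finite-time networks with one departure per equilibrium, under rank and monotonicity conditions; see Theorem 3.
4. Local finite-time attractivity under continuous static feedback for all locally controllable systems satisfying the Lie algebra rank condition, with or without drift; see Theorem 4.

Proofs are collected in the Appendix.

**Notation.** Smooth means $C^\infty$, and homogeneous means positively homogeneous of degree one. The local Brouwer degree of $X$ at an isolated zero $x$ is $\operatorname{ind}(X,x)$. We write $a\asymp b$ if $ca\le b\le Ca$, where the positive constants $c,C$ may change from line to line. For Lipschitz $U$, let $U^+(x;a):=\limsup_{t\downarrow0}\,[U(x+ta)-U(x)]/t$. A function is *flat* at a point if it vanishes there to infinite order.

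## 2 Problem formulation

Consider
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $n\ge2$, $f$ and $B$ are smooth, and $B$ has rank $m$. At an equilibrium $e=(x_e,u_e)$, let $(A_e,B_e)$ be the Jacobian linearization. We call $e$ *linearly stabilizable* if this pair is stabilizable. *Brockett's condition* holds at $e$ if $(x,u)\mapsto f(x)+B(x)u$ maps every neighborhood of $e$ onto a neighborhood of zero.

**Definition 1.** A *maneuver* is an injective solution $x_\star$ of (1) on a bounded or unbounded open interval, with continuous control $u_\star$ and $\dot x_\star\neq0$, such that $(x_\star,u_\star)$ tends to an equilibrium at each end. The two equilibria may coincide.

A *network* consists of finitely many equilibria, called *nodes*, and finitely many maneuvers between them whose orbits are pairwise disjoint and contain no node. We write $\mathcal O$ for the compact union of these orbits and the points $x_e$, and $d(e)$ for the number of maneuvers leaving $e$.

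Our constructions concern two kinds of maneuvers. The first is that of Sætre and Shiriaev (2021).

**Definition 2.** A maneuver is *regular* if it can be reparameterized by $s\in[s_\alpha,s_\omega]$ so that
$$x_\star'(s)\rho(s)=f(x_\star(s))+B(x_\star(s))u_\star(s). \tag{2}$$
Here $x_\star$ is $C^2$ with $x_\star'\ne0$, the functions $u_\star$ and $\rho$ are $C^1$, and $\rho$ is zero at the endpoints and positive between them.

A maneuver is *finite-time* if its time interval is bounded and $(x_\star,u_\star)$ is smooth on the closed interval.

**Problem 1.** Find a feedback $k$, continuous near $\mathcal O$ and locally Lipschitz away from the nodes, such that $k(x_\star)=u_\star$ on every maneuver, $k(x_e)=u_e$ at every node, and $\mathcal O$ is asymptotically stable for $X:=f+Bk$.

A finite-time departure forces solutions to be nonunique at the node, so stability and attractivity are required of all solutions. We call $\mathcal O$ *exponentially stable* if, for some $\mu>0$, the solutions starting near it satisfy
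$$\operatorname{dist}(x(t),\mathcal O)\le Ce^{-\mu t}\operatorname{dist}(x(0),\mathcal O).$$

## 3 Preliminaries

### 3.1 Departures and the index

The following is a special case of known results on the Conley index (Churchill, 1972; McCord, 1989; see also Barge and Sanjurjo, 2014). Orbits are taken in the complement of $x_e$.

**Lemma 1.** *Let $X$ be continuous near $x_e$ and locally Lipschitz away from $x_e$, with $X(x_e)=0$. Let $\mathcal N$ be a small closed ball centered at $x_e$. Suppose that $d$ distinct orbits tend to $x_e$ backward and leave $\mathcal N$ forward, and that every backward half-orbit in $\mathcal N\setminus\{x_e\}$ belongs to one of them. Then $\operatorname{ind}(-X,x_e)=1-d$.*

### 3.2 Tangent rays at a node

Let $s_i$ be an end of a regular maneuver at the node $e$. Put $(\tau,w)=\pm(x_\star'(s_i),u_\star'(s_i))$, with the sign for which $\tau$ points from the node into the maneuver. We call $\mathbb R_{\ge0}\tau$ the *tangent ray* of this end and $\lambda=\rho'(s_i)$ its *rate*. Differentiating (2) gives
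$$A_e\tau+B_ew=\lambda\tau. \tag{3}$$
Departures have $\lambda\ge0$ and arrivals have $\lambda\le0$.

Suppose that $m=1$ and $e$ is linearly stabilizable. For each $\lambda\ge0$, the solutions of (3) then form a line that depends continuously on $\lambda$. The possible rays with nonnegative rate thus form two continuous families $\pm\mathbb R_{\ge0}\tau(\lambda)$, which we call the two *sides* of $e$. For a chain of integrators, $\tau(\lambda)=(1,\lambda,\dots,\lambda^{n-1})$.

**Proposition 1.** *Let $(A,B)$ be stabilizable, with $\operatorname{rank}B=m$. Let $\mathcal C$ be the union of the origin and finitely many distinct rays $\mathbb R_{\ge0}\tau_j$ with $A\tau_j+Bw_j=\lambda_j\tau_j$. If $m=1$, assume that each side contains at most one of the rays with $\lambda_j\ge0$. Then there are homogeneous Lipschitz maps $k_0,U$ and a constant $\mu>0$ such that*
$$k_0(\tau_j)=w_j,\qquad U\asymp\operatorname{dist}(\cdot,\mathcal C),\qquad U^+(x;Ax+Bk_0(x))\le-\mu U(x). \tag{4}$$

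### 3.3 A rank condition and funnels

Let $\dot z=A(t)z+B(t)v$ be the linearization along a smooth trajectory. The *rank condition* holds at $t_0$ if $\psi(t)B(t)$ is not flat at $t_0$ for any nonzero solution of $\dot\psi=-\psi A(t)$. This is the test of Silverman and Meadows (1967): the columns of $(\frac{d}{dt}-A)^iB$, $i\ge0$, span the state space at $t_0$.

The condition persists near $t_0$ and is invariant under changes of coordinates and regular feedback. It implies that the linearization is controllable, by smooth compactly supported inputs, on every interval containing $t_0$.

**Lemma 2.** *Let $y'=\Theta(s,y,v)$ be a smooth system with $\Theta(s,0,0)=0$, whose zero solution satisfies the rank condition at every $s\in[-s_1,0)$. Let $\epsilon(\cdot)$ be positive and continuous on $[-s_1,0)$. Then there are $r>0$ and a smooth family of solutions $(y(s,p),v(s,p))$, for $s\in[-s_1,0)$ and $|p|\le r$, such that:*

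* *$y(-s_1,p)=p$, and $p=0$ gives the zero solution;*
* *$p\mapsto y(s,p)$ is an embedding for every $s$;*
* *$|y(s,p)|+|v(s,p)|\le\epsilon(s)$.*

Now let $\ell$ be a smooth function with $\ell(x_e)=0$ and $D\ell(x_e)B_e\neq0$. Near $e$, a regular affine feedback makes $\dot\ell$ the first input. Take $x_1=\ell$, and let $y$ consist of $n-1$ first integrals of the first input field. The node becomes $(0,0)$, and (1) becomes
$$\dot x_1=u_1,\qquad \dot y=F(x_1,y,\hat u),\qquad F(0,0,0)=0, \tag{5}$$
where $\hat u=(u_2,\dots,u_m)$.

The *Lie algebra rank condition* (LARC) holds at $x_e$ if $f$, the columns of $B$ and their iterated brackets span $\mathbb R^n$ there. It is unchanged by the passage to (5). The next lemma is a variant of the theorems of Sontag (1992) and Coron (1994) on controllable linearizations.

**Lemma 3.** *If (5) satisfies the LARC at the origin, then it has a smooth trajectory, defined for small $|t|$, with $x(0)=0$, $u(0)=0$ and $u_1(t)>0$ for $t\ne0$, that satisfies the rank condition at $t=0$.*

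## 4 Main results

We begin with the obstruction.

**Theorem 1.** *If $k$ solves Problem 1, then $\operatorname{ind}(-X,x_e)=1-d(e)$ at every node. Consequently:*

* *(a) if Brockett's condition fails at $e$, then $d(e)=1$;*
* *(b) if $m=1$ and $\operatorname{rank}[A_e\ B_e]=n$, in particular if $e$ is linearly stabilizable, then $d(e)\le2$.*

With a second input, linearly stabilizable nodes impose no bound at all.

**Theorem 2.** *Consider a network of regular maneuvers with linearly stabilizable nodes, and suppose that the tangent rays at each node are distinct. The following are equivalent.*

* *(i) Problem 1 has a locally Lipschitz solution that is directionally differentiable at the nodes and makes $\mathcal O$ exponentially stable.*
* *(ii) Either $m\ge2$, or $m=1$ and each side of each node contains at most one tangent ray with nonnegative rate.*

No controllability is assumed along the maneuvers. Adjoining an integrator to (1) adds an input and preserves the hypotheses, which gives the following.

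**Corollary 1.** *Under the hypotheses of Theorem 2, and for any $m\ge1$, a locally Lipschitz controller $u=k(x,z)$, $\dot z=k_z(x,z)$ with one scalar state makes $\mathcal O\times\{0\}$ exponentially stable and reproduces the maneuvers on it.* $\square$

**Example 1.** For $\ddot q=u$, consider three maneuvers that leave the origin and end at $q=-1$, $1$ and $2$:
$$\mathcal M_1:\ \dot q=q(1+q),\qquad \mathcal M_2:\ \dot q=q(1-q),\qquad \mathcal M_3:\ \dot q=q(2-q).$$
Their tangent rays at the origin are spanned by $-(1,1)$, $(1,1)$ and $(1,2)$. By Theorem 2, each maneuver can be stabilized, and so can $\mathcal M_1\cup\mathcal M_2$ and $\mathcal M_1\cup\mathcal M_3$. The pair $\mathcal M_2\cup\mathcal M_3$ violates (ii). For all three together, Problem 1 has no solution, by Theorem 1. One controller state removes both obstructions, although that state is zero along every maneuver.

The value $d=1$ corresponds to index zero, which says nothing about the stabilizability of the node. The next result shows that none is needed.

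**Theorem 3.** *Consider a network of finite-time maneuvers such that:*

* *(R) each maneuver satisfies the rank condition at its arrival time;*
* *(M) each node $e$ has a smooth function $\ell$ with $D\ell(x_e)B_e\ne0$ and $\frac{d}{dt}\ell(x_\star(t))>0$ just before every arrival at $e$ and just after every departure from $e$.*

*If $d(e)=1$ at every node, then Problem 1 has a solution that is smooth away from the nodes, and under which all solutions starting near $\mathcal O$ reach $\mathcal O$ within a bounded time.*

Together with Theorem 1(a), this gives a second exact criterion.

**Corollary 2.** *For a finite-time network that satisfies (R) and (M), and whose nodes all violate Brockett's condition, Problem 1 is solvable if and only if exactly one maneuver leaves each node.* $\square$

**Remark 1.** If $u_\star-u_e$ vanishes to finite order at an end, then $\dot x_\star/|\dot x_\star|$ has a limit there, which lies in the range of $B_e$. Condition (M) holds, with linear $\ell$, if at each node these limits lie in an open half-space. A cycle therefore satisfies (M) unless an arrival direction is exactly opposite to the next departure direction.

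Finally, we apply Theorem 3 to one node and one loop. Call $e$ *locally controllable* if, for every $\epsilon>0$, there is a neighborhood of $x_e$ in which each point can be steered to each other point with $|x-x_e|<\epsilon$ and $|u-u_e|<\epsilon$. The transfer time is not restricted.

**Theorem 4.** *Let $e$ be locally controllable and satisfy the LARC, and let $\epsilon>0$.*

* *(a) There is a finite-time maneuver from $e$ to itself, with $|x_\star-x_e|<\epsilon$ and $|u_\star-u_e|<\epsilon$, that satisfies (R) and (M). It can thus be orbitally stabilized.*
* *(b) Near this loop there is a continuous feedback $k$, smooth away from $x_e$, with $k(x_e)=u_e$, $|k-u_e|<\epsilon$ and unique forward solutions, that has the following property. Every solution starting sufficiently near $x_e$ stays within distance $\epsilon$ of $x_e$, reaches $x_e$ in finite time, and remains there.*

**Remark 2.** Attractive equilibria that are not stable are classical (Hahn, 1967). Part (b) says that local controllability and the LARC suffice to create one, with no exceptional initial states nearby.

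By Brockett's theorem, Lyapunov stability cannot be added to the conclusion. Nor can $k$ be taken $C^1$ in general. The system $\dot x_1=u$, $\dot x_2=x_2+x_1^3$ satisfies the hypotheses, but every $C^1$ closed loop has the eigenvalue $1$ at the origin. By the center-stable manifold theorem, its convergent solutions then form a null set.

## 5 Application to underactuated mechanical systems

Consider
$$\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)=\mathbf B_uu$$
with fewer actuators than degrees of freedom.

**Several actuators.** If $m\ge2$ and the rest positions are linearly stabilizable, one Lipschitz feedback stabilizes any network of regular maneuvers with distinct tangent rays. The number of passive joints is irrelevant.

**One actuator.** The "butterfly" robot of Sætre and Shiriaev (2021) has $m=1$. However its maneuvers are planned, a solution of Problem 1 can contain at most two departures from a linearly stabilizable rest position of the ball. Under the hypotheses of Corollary 1, one integrator in the controller removes this limit.

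**No potential forces.** If $\mathbf G\equiv0$, Brockett's condition fails at every rest position $q_e$. Indeed, small vectors $(0,a)$ in a fixed direction with $\mathbf M(q_e)a\notin\operatorname{range}\mathbf B_u$ are not state velocities near it. So no one-way maneuver can be orbitally stabilized.

Now add to a finite-time maneuver its time reversal, which is also a solution. If the control vanishes to finite order at the ends, the arrival and departure directions agree at both nodes, so (M) holds. Theorem 3 then stabilizes the round trip, provided the two orbits are disjoint and satisfy (R).

Theorem 4 applies, for example, to the attitude dynamics of a rigid body with two generically placed torques. This system is locally controllable but violates Brockett's condition (see Coron, 2007).

## 6 Discussion

**What remains open?** Theorems 1 and 2 do not decide whether, with one input, two departures on the same side can be stabilized under weaker requirements than those of Theorem 2(i). We also do not know whether (M) can be dropped from Theorem 3.

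**Performance.** The results are local and give no useful estimate of the region of attraction. In Theorem 2, every Lipschitz extension of the nominal control works away from the nodes. This freedom could be spent on a design such as the semidefinite program of Sætre and Shiriaev (2021). In Theorem 4(b), the settling time is unbounded near $x_e$, and an arbitrarily small displacement can cause one trip around the loop. The loop, however, can be made as small as desired.

## 7 Conclusion

The number of departures from a node fixes the index of any orbitally stabilizing closed loop there. This forces one departure where Brockett's condition fails, and allows at most two at a linearly stabilizable node with one input. For regular maneuvers meeting at nonzero angles at linearly stabilizable nodes, two inputs allow any number. The case of one departure also shows that local controllability and the LARC imply local finite-time attractivity under continuous static feedback.

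## A Appendix

### A.1 Proof of Lemma 1

Multiply $X$ by a function that is positive away from $x_e$ and decays so fast at $x_e$ that the product is locally Lipschitz. This changes neither the orbits nor the index. By hypothesis, $\{x_e\}$ is the largest invariant set in $\mathcal N$.

It therefore has an isolating block $L\subset\mathcal N$, with exit set $L^-$. Let $L^u$ consist of the points whose backward half-orbit stays in $L$. We use two published facts.

* Inclusion induces an isomorphism $\check H^*(L,L^-)\cong\check H^*(L^u,L^u\cap L^-)$ in Čech cohomology (Churchill, 1972).
* The Euler characteristic of $(L,L^-)$ is the degree of $-X$ on $L$ (McCord, 1989). Both numbers are unchanged by smooth approximation of a Lipschitz field.

Here $L^u$ is a star with $d$ arms and $L^u\cap L^-$ is the set of its $d$ tips. The Euler characteristic of this pair is $1-d$. $\square$

### A.2 Proof of Proposition 1

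If $U$ is homogeneous and Lipschitz, then for $\theta\ge0$ and $\delta\in\mathbb R$,
$$U^+(x;\theta a+\delta x+r)\le\theta\,U^+(x;a)+\delta U(x)+C|r|. \tag{6}$$
This follows from $U(x+t\theta a+t\delta x)=(1+t\delta)\,U\big(x+t\theta a/(1+t\delta)\big)$.

*Step 1: an output that separates the rays.* Assume first that all $\lambda_j\ge0$. We start from a standard choice in sliding mode design (Utkin, 1992). Let $x^{\mathsf T}Px$ be a strict Lyapunov function for some $A+BK$, and put $H=B^{\mathsf T}P$. Fix $T$ of rank $n-m$ with $TB=0$.

Since $HB$ is invertible, $\sigma=Hx$ and $\eta=Tx$ are coordinates, and $\dot\sigma$ can be assigned freely by linear feedback. The other equation has the form
$$\dot\eta=Z\eta+G\sigma.$$
For nonzero $x\in\ker H$ we have $x^{\mathsf T}P(Ax+Bu)=x^{\mathsf T}P(A+BK)x<0$, so $Z$ is Hurwitz. These properties persist under small changes of $H$.

Write $\tau_j=(\sigma_j,\eta_j)$. Then $(\lambda_jI-Z)\eta_j=G\sigma_j$, which forces $\sigma_j\ne0$. We may assume that the $\sigma_j$ span distinct rays. For $m\ge2$, a generic $H$ maps each linearly independent pair $\tau_i,\tau_j$ to an independent pair, while opposite vectors stay opposite. For $m=1$, $H\tau(\lambda)$ never vanishes for $\lambda\ge0$, so the sign of $\sigma_j$ identifies the side and the hypothesis applies.

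*Step 2: rays with nonnegative rate.* Put $\vartheta=\sigma/|\sigma|$ and $\vartheta_j=\sigma_j/|\sigma_j|$. On the unit sphere, choose a smooth $\varphi\ge0$ that vanishes exactly at the $\vartheta_j$, with nondegenerate Hessians. Then $|\nabla\varphi|^2\ge c\varphi$ on small caps around these points. For $m=1$ the caps are single points and $\nabla\varphi=0$.

Choose a smooth $g$ with $g(\vartheta_j)=\lambda_j$ and $g=-1$ outside the caps. Define $k_0$ by
$$\dot\sigma=Y(\sigma):=g(\vartheta)\sigma-\kappa|\sigma|\nabla\varphi(\vartheta).$$
The function $U_1=|\sigma|\sqrt{\varphi(\vartheta)}$ is Lipschitz and comparable to the distance from $\sigma$ to $H\mathcal C$. For large $\kappa$,
$$\tfrac{d}{dt}U_1^2=|\sigma|^2\big(2g\varphi-\kappa|\nabla\varphi|^2\big)\le-2U_1^2.$$

Let $h$ be homogeneous and smooth away from zero, with $h(\sigma_j)=\eta_j$. The error $\zeta=\eta-h(\sigma)$ satisfies
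$$\dot\zeta=Z\zeta+E(\sigma),\qquad E(\sigma)=Zh(\sigma)+G\sigma-Dh(\sigma)Y(\sigma).$$
With $E(0)=0$, this also holds on the invariant subspace $\sigma=0$. The map $E$ is Lipschitz and vanishes on $H\mathcal C$, so $|E|\le CU_1$.

Take a Lyapunov norm $|\cdot|_Z$ for $Z$. For large $M$, the function $U=MU_1+|\zeta|_Z$ satisfies the decay estimate in (4). It is Lipschitz and vanishes on $\mathcal C$. It also dominates a multiple of $\operatorname{dist}(\cdot,\mathcal C)$, because $\mathcal C$ is the graph of $h$ over $H\mathcal C$. Finally, the closed-loop velocity at $\tau_j$ is $\lambda_j\tau_j$, so $k_0(\tau_j)=w_j$.

*Step 3: rays with negative rate.* We add these one at a time. Suppose that (4) holds for $\mathcal C$, and let $\tau\notin\mathcal C$ satisfy $A\tau+Bw=\lambda\tau$ with $\lambda<0$.

A linear feedback that maps $\tau$ to $w$ makes $\mathbb R\tau$ invariant, and the quotient system is stabilizable. Hence there are a matrix $K$ with $K\tau=w$ and a seminorm $W$ with kernel $\mathbb R\tau$ that decays exponentially under $A+BK$.

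Let $Q$ be a cone of small aperture $\delta$ around $\tau$. On $Q$ we have $U\ge c|x|$ and $|(A+BK)x-\lambda x|\le C\delta|x|$. Take a cutoff $\chi(x/|x|)$ supported inside $Q$ and equal to one on a thinner cone $Q'$. Replace $k_0$ by $(1-\chi)k_0+\chi Kx$. By (6), $U$ still decays exponentially if $\delta$ is small.

Choose $M$ so that $MW\ge2U$ on $Q\setminus Q'$, and replace $U$ on $Q$ by $\min(U,MW)$. The second term is active only where the feedback is $Kx$. The new pair thus satisfies (4) for $\mathcal C\cup\mathbb R_{\ge0}\tau$. $\square$

### A.3 Proof of Lemma 2

We iterate a contraction over shrinking intervals, a familiar device in controllability theory (see Marbach, 2026).

*Claim.* For each $[a,b]\subset[-s_1,0)$ there are $r,C>0$ with the following property. For every $\delta>0$ there is a smooth family of solutions on $[a,b]$, with $y(a,p)=p$ for $|p|\le r$ and $v=0$ near both endpoints, such that each $y(s,\cdot)$ is an embedding and
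$$|y|+|v|\le C|p|,\qquad |y(b,p)|\le\delta.$$

To prove the claim, change $y$ linearly so that $\Theta_y(s,0,0)=0$, and put $\beta(s)=\Theta_v(s,0,0)$. By the rank condition and compactness, there is $N$ with $\max_{i\le N}|\psi\beta^{(i)}(s)|\ge c$ for all unit covectors $\psi$ and all $s\in[a,b]$.

Let $I_j=[b-l/j,\ b-l/(j+1)]$ for $j\ge1$, with $l$ small. Let $\chi_j$ be a fixed bump function rescaled to the interior of $I_j$. Denote by $\Gamma_j(s)$ the integral of $\chi_j\beta\beta^{\mathsf T}$ up to $s$, and by $\Gamma_j$ the whole integral. Taylor's formula and the equivalence of norms on polynomials of degree at most $N$ give
$$\Gamma_j\succeq c|I_j|^{2N+1}I\succeq cj^{-q}I,\qquad q=4N+2.$$

If $p_j$ is the state at the start of $I_j$, apply $v=-\frac12\chi_j\beta^{\mathsf T}\Gamma_j^{-1}p_j$ on $I_j$. The derivative of $p_j\mapsto y(s)$ at zero is
$$L(s)=\big(\Gamma_j-\tfrac12\Gamma_j(s)\big)\Gamma_j^{-1}.$$
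Since $\Gamma_j(s)\preceq\Gamma_j$, both $L(s)$ and its inverse have norm at most $Cj^q$. At the end of $I_j$, $L=\frac12I$. For $|p_j|\le cj^{-q}$, the variational equations bound the second derivative of the map by $Cj^{2q}$. On a ball $|p_j|\le cj^{-3q}$ the map is therefore an embedding, and $|p_{j+1}|\le\frac23|p_j|$.

Geometric decay dominates every power of $j$. Hence, for some fixed $r$, all $p_j$ lie in these balls, and $|y|+|v|\le Cj^q(2/3)^j|p|\le C|p|$ on $I_j$. Use sufficiently many of the $I_j$, and set $v=0$ elsewhere. This proves the claim.

Now split $[-s_1,0)$ into consecutive compact intervals $J_i$, with constants $r_i,C_i$. Reduce $r_i$ so that $C_ir_i\le\min_{J_i}\epsilon$. Apply the claim on $J_i$ with $\delta=r_{i+1}$, and concatenate. $\square$

### A.4 Proof of Lemma 3

Write (5) as $\dot x=\sum_{i=0}^mu_ib_i(x)$ with $u_0=1$. For a word $I=(i_1,\dots,i_k)$ in $\{0,\dots,m\}$ and $1\le l\le m$, put
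$$b_{I,l}=\operatorname{ad}_{b_{i_1}}\cdots\operatorname{ad}_{b_{i_k}}b_l,\qquad c_I(t)=\int_{0<t_1<\dots<t_k<t}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k.$$
Since $b_0(0)=0$, the LARC gives $r$ such that the vectors $b_{I,l}(0)$ with $|I|\le r$ span $\mathbb R^n$.

We first find a polynomial control for which the $c_I$, $|I|\le r$, are linearly independent. In the free associative algebra on $e_0,\dots,e_m$, truncated at degree $r$, the element $S=\sum c_Ie_I$ satisfies $\dot S=S\sum u_ie_i$. From any attained value $S_0$, piecewise constant controls reach
$$S_0e^{t_1a_1}\cdots e^{t_ka_k},\qquad t_j\ge0,\quad a_j\in e_0+\operatorname{span}(e_1,\dots,e_m).$$
These elements span the algebra. Indeed, their derivatives at $t=0$ include all products $S_0a_1\cdots a_k$, and $S_0$ is invertible.

A control can thus be prolonged until $S$ leaves any given proper subspace. After finitely many prolongations, the values of $S$ span the algebra. This persists under $L^1$-small changes of the control. Polynomials of the form $(t^2,0,\dots,0)+O(t^3)$ are dense in $L^1$, so one of them, $\bar u$, has linearly independent iterated integrals $\bar c_I$, $|I|\le r$. Let $N$ bound their degrees.

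Take $u(t)=\bar u(t/\delta)$. For every vector field $b$, an adjoint solution satisfies $\frac d{dt}(\psi b)=\sum_i u_i\psi[b_i,b]$. If $|\psi(0)|=1$, the Taylor polynomial of degree $N$ of $t\mapsto(\psi b_l)(\delta t)$ is therefore
$$\sum_{|I|\le r}\delta^{|I|}\,\psi(0)b_{I,l}(0)\,\bar c_I(t)+O(\delta^{r+1}).$$
By the spanning and independence properties, the sum has norm at least $c\delta^r$ for some $l$, uniformly in $\psi(0)$. So the rank condition holds at $t=0$ if $\delta$ is small. $\square$

### A.5 Proof of Theorem 1

Choose a closed ball $\mathcal N$ around $x_e$ that lies in the region of attraction and contains no other node and no entire maneuver.

Suppose that the backward half-orbit of a point outside $\mathcal O$ stays in $\mathcal N$. By stability, it stays at a positive distance from $\mathcal O$. Its limit set is then a nonempty compact invariant subset of $\mathcal N\setminus\mathcal O$, which contradicts attractivity. So every backward half-orbit in $\mathcal N\setminus\{x_e\}$ lies on a maneuver, and that maneuver departs from $e$. Lemma 1 gives the index formula.

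(a) If $d(e)\ne1$, the index is nonzero. Then $X$ maps each neighborhood of $x_e$ onto a neighborhood of zero. Since $k$ is continuous, Brockett's condition holds.

(b) The kernel of $[A_e\ B_e]$ is a line with nonzero $x$-component. So for some row vector $H$, the map
$$\Phi(x,u)=\big(-f(x)-B(x)u,\ H(x-x_e)\big)$$
is a local diffeomorphism at $e$. Let $\varepsilon=\pm1$ be the sign of its Jacobian.

Consider $\Xi(x,u)=(-f-Bu,\ u-k(x))$. Substituting $u=k(x)+w$ gives $(-X-Bw,\ w)$, and the term $Bw$ can be scaled to zero without creating zeros. Thus $\Xi$ has local degree $\operatorname{ind}(-X,x_e)$.

On the other hand, $\Xi\circ\Phi^{-1}(z,r)=(z,g(z,r))$ for a scalar function $g$, and this map is homotopic to $(z,g(0,r))$ in the same way. For small $r>0$, therefore,
$$\operatorname{ind}(-X,x_e)=\tfrac{\varepsilon}{2}\big(\operatorname{sign}g(0,r)-\operatorname{sign}g(0,-r)\big). \tag{7}$$
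Hence $|1-d(e)|\le1$. $\square$

### A.6 Proof of Theorem 2

**(ii) implies (i).** *Near a node.* Translate the node to $(0,0)$. Parameterize its ends by $r=|s-s_i|$, as $(x_j(r),u_j(r))$ with $\dot r=\rho_j(r)$. The derivatives of these three functions at $r=0$ are $\tau_j,w_j,\lambda_j$.

Let $\mathcal C$ be the cone of tangent rays. Take $k_0$ and $U$ from Proposition 1, and put $X_0(z)=A_ez+B_ek_0(z)$. Choose linear forms $r_j(z)$ with $r_j(\tau_j)=1$. Choose also cutoffs $\chi_j(z/|z|)$, supported in disjoint thin cones and equal to one near $\tau_j$. Define
$$\Psi(z)=z+\sum_j\chi_j\,[x_j(r_j)-r_j\tau_j],\qquad k(\Psi(z))=k_0(z)+\sum_j\chi_j\,[u_j(r_j)-r_jw_j].$$

The map $\Psi$ has a Lipschitz derivative and $D\Psi(0)=I$. It is thus a local diffeomorphism, and it maps $\mathcal C$ onto $\mathcal O$ near the node. The feedback is Lipschitz, agrees with the nominal controls, and equals $k_0(x)+o(|x|)$. In particular it is directionally differentiable at the node.

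In the coordinate $z$, the closed loop is $\dot z=X_0(z)+R(z)$. The Lipschitz constant of $R$ on a ball tends to zero with the radius. This holds for the sum in the definition of $k$ because $u_j$ is $C^1$, and for $f(\Psi(z))-A_ez$ because its derivative tends to zero. Each other term of $R$ is a product of two Lipschitz factors that vanish at zero.

Let $\bar z$ be a point of $\mathcal C$ nearest to $z$. Since $R(r\tau_j)=(\rho_j(r)-\lambda_jr)\tau_j$, we have $R(\bar z)=\delta\bar z$ with a scalar $\delta=o(1)$. Hence
$$R(z)=\delta z+o(1)\operatorname{dist}(z,\mathcal C).$$
By (4) and (6), $U$ decays exponentially near zero. So each node has a ball $\mathcal N_e$ such that, with constants $M\ge1$ and $\mu>0$,
$$\operatorname{dist}(x(t),\mathcal O)\le Me^{-\mu t}\operatorname{dist}(x(0),\mathcal O) \tag{8}$$
as long as the solution stays in $\mathcal N_e$.

*Between the nodes.* Near every other point of $\mathcal O$, the nominal control has a Lipschitz extension. After shrinking the balls $\mathcal N_e$, a partition of unity gives a Lipschitz feedback that is nominal on $\mathcal O$ and unchanged on these balls. The set $\mathcal O$ is invariant. So the distance to it grows by at most a factor $e^{Lt}$, where $L$ is a Lipschitz constant of $X$.

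By uniqueness, a solution in $\mathcal O$ is constant or follows one maneuver forever. Thus there is $T_0$ such that, outside a single time interval of length $T_0$, it lies in the balls of half the size of the $\mathcal N_e$.

Fix $T>T_0$. A solution starting close enough to $\mathcal O$ stays close on $[0,T]$ to a solution in $\mathcal O$. So (8) applies before and after the exceptional interval, and
$$\operatorname{dist}(x(T),\mathcal O)\le M^2e^{LT_0}e^{-\mu(T-T_0)}\operatorname{dist}(x(0),\mathcal O).$$
Choose $T$ so that this factor is at most $\frac12$, and iterate. This proves exponential stability.

**(i) implies (ii).** Let $m=1$, and translate a node to $(0,0)$. Since $k$ is Lipschitz, the limit $k_0(x)=\lim_{r\downarrow0}k(rx)/r$ is locally uniform, and $k_0(\tau_j)=w_j$. Moreover, $\operatorname{dist}(\cdot,\mathcal O/r)\to\operatorname{dist}(\cdot,\mathcal C)$ locally uniformly. Rescaling solutions shows that $X_0=A_ex+B_ek_0(x)$ satisfies
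$$\operatorname{dist}(x(t),\mathcal C)\le Ce^{-\mu t}\operatorname{dist}(x(0),\mathcal C) \tag{9}$$
for all initial states.

Take $H$ and $Z$ from Section A.2. Decrease $\mu$ so that all negative rates, and the real parts of all eigenvalues of $Z$, are below $-\mu$. For $\lambda>-\mu$, the map
$$(x,u)\mapsto(\lambda x-A_ex-B_eu,\ Hx)$$
is then invertible, and its determinant has a constant sign $\varepsilon$. Let $(\tau(\lambda),w(\lambda))$ be the preimage of $(0,1)$, and put
$$g_\pm(\lambda)=\pm w(\lambda)-k_0(\pm\tau(\lambda)),\qquad a_\pm=\pm\tfrac\varepsilon2\operatorname{sign}g_\pm.$$
The continuous function $g_\pm$ vanishes at $\lambda$ exactly when $\pm e^{\lambda t}\tau(\lambda)$ is a solution. By (9), this happens exactly when $\pm\tau(\lambda)$ spans a tangent ray of rate $\lambda$.

Suppose that $\lambda>-\mu$ is not a rate. The solutions of the shifted field $X_0(x)-\lambda x$ are $e^{-\lambda t}x(t)$. By (9), its bounded backward half-orbits lie in $\mathcal C$, and so on the rays with $\lambda_j>\lambda$. Lemma 1 and (7), applied to the shifted field, give
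$$a_+(\lambda)+a_-(\lambda)=1-\#\{j:\lambda_j>\lambda\}.$$

As $\lambda$ increases through a rate, the right side rises by the number of rays with that rate. Each of $a_\pm$ can jump only at the rate of a ray on its own side, and by at most one. So every ray of nonnegative rate forces its own function to jump from $-\frac12$ to $\frac12$, and neither function ever jumps down. Each side therefore contains at most one such ray. $\square$

### A.7 Proof of Theorem 3

Near each node we use the form (5), with $\ell$ from (M). The change of input is affine, so it respects convex combinations. Write each end at this node as
$$x_1=\xi(s),\qquad y=\bar y(s),\qquad\hat u=\bar u(s),$$
where $s$ is time measured from the node. Thus $s<0$ on arrivals and $s>0$ on the departure. We have $\xi'(s)>0$ for small $s\ne0$, while $\xi'(0)=0$ and $\bar u(0)=0$. For each end, $s=\xi^{-1}(x_1)$ is a function of the state. It plays the role of a projection operator.

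*Step 1: a funnel around each arrival.* The input
$$u_1=\xi'(s)/(1+v_1),\qquad \hat u=\bar u(s)+\hat v \tag{10}$$
gives $\dot s=1/(1+v_1)$ and
$$dy/ds=(1+v_1)\,F(\xi(s),y,\bar u(s)+\hat v). \tag{11}$$

We check that (11) satisfies the rank condition along $\bar y$ at each small $s_0<0$. Let $\psi'=-\psi F_y$, and suppose that $\psi F$ and $\psi F_{\hat u}$ are flat at $s_0$. Since
$$(\psi F)'=\psi F_{x_1}\xi'+\psi F_{\hat u}\bar u'$$
and $\xi'(s_0)\neq0$, the function $\psi F_{x_1}$ is flat too. Define $\psi_1$ by $\psi_1'=-\psi F_{x_1}$ and $\psi_1(s_0)=0$. Then $(\psi_1,\psi)$ is an adjoint solution for (5), and its product with the input matrix is flat at $s_0$. By (R), $\psi=0$.

Apply Lemma 2 to $y-\bar y(s)$. Choose $\epsilon(s)\le\frac12$ tending to zero as $s\uparrow0$. Take it so small that the funnels
$$\{(\xi(s),\ \bar y(s)+y(s,p)):\ -s_1\le s<0,\ |p|\le r\}$$
are pairwise disjoint and meet $\mathcal O$ only in their own arrival arcs.

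On each funnel, $(s,p)$ are smooth coordinates, so (10) defines a smooth state feedback. It is nominal for $p=0$, tends to zero at the node, and keeps $p$ constant. Call $\{s>-s_1/2,\ |p|<r/2\}$ the *core* of the funnel. Every solution in the core reaches the node within time $s_1$.

*Step 2: a single way out.* In this step, $s$, $\xi$ and $\bar u$ refer to the departure. For $x_1>0$, let $\chi$ be a smooth cutoff function of $|y|/s$ that equals one for $|y|\le s$ and zero for $|y|\ge2s$. For $x_1\le0$, put $\chi=0$. Define
$$(u_1,\hat u)=\chi\cdot(\xi'(s),\bar u(s))+(1-\chi)\cdot(|x|^{1/2},0). \tag{12}$$
This feedback is continuous. Away from the node it is smooth and has $u_1>0$. It is nominal on the beginning of the departure, because $\bar y(s)=O(s^2)$.

Since $\xi'(s)^2=2\int_0^s\xi'\xi''\le C\xi(s)$, we have $u_1\ge c\,\xi'(s)$ for $x_1>0$. A solution that leaves the node enters $\{x_1>0\}$ and satisfies
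$$|dy/ds|=|F|\,\xi'/u_1\le C(s+|y|).$$
Thus $|y|\le Cs^2$, so initially $\chi=1$ and $dy/ds=F(\xi(s),y,\bar u(s))$. This equation is smooth up to $s=0$, which forces $y=\bar y$. The prescribed departure is therefore the only way out of the node.

*Step 3: assembly.* Extend the nominal controls to a smooth feedback on the complement of the nodes. Using a bump function, replace it by (12) on a ball $\mathcal N_e$ around each node. Take the support of the bump so small that, apart from the node, it meets $\mathcal O$ only in the cores and in the part of the departure where (12) is nominal. Then blend in the funnel feedbacks, using cutoffs in $(s,p)$ that equal one on the cores.

The resulting $k$ is continuous, smooth away from the nodes, and nominal on $\mathcal O$. By Step 2, no solution leaves $\mathcal O$. In $\mathcal N_e$ we have $\dot x_1>0$ away from the node, and
$$\dot x_1\ge\omega(x_1):=c\min\big\{|x_1|^{1/2},\ \xi_j'(\xi_j^{-1}(x_1))\big\}, \tag{13}$$
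where $j$ runs over the ends with the same sign of $x_1$. The function $1/\omega$ is integrable, because the maneuvers take finite time. So a solution that avoids the node spends at most a fixed time $T_0$ in $\mathcal N_e$ per visit.

*Step 4: stability.* Consider solutions $x^i$ whose initial states approach $\mathcal O$. By the Arzelà–Ascoli theorem, a subsequence converges on any given interval $[0,T]$ to a solution $x^\infty$. This solution starts in $\mathcal O$ and hence stays there. So solutions starting close to $\mathcal O$ remain close on $[0,T]$.

It remains to find $T$ by which all of them have reached $\mathcal O$. Let $T$ exceed the sum of $T_0$, the longest duration of a maneuver, and the longest time spent in a core. Suppose that the $x^i$ avoid $\mathcal O$ on $[0,T]$. Then $x^\infty$ cannot rest at a node for longer than $T_0$, so it runs through a core. Cores are open, so $x^i$ enters that core for large $i$. It then reaches a node before time $T$, a contradiction. $\square$

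### A.8 Proof of Theorem 4

All trajectories below lie in the open convex set $|x-x_e|<\epsilon$, $|u-u_e|<\epsilon$. Small perturbations and convex combinations of controls preserve this. Near the node we use (5). Let $\gamma$ be the trajectory of Lemma 3, on an interval so short that the rank condition holds throughout.

**(a)** Call a trajectory *simple* if it is smooth and injective, has nonzero velocity and avoids the node, except that it may begin or end at rest at the node. A *return* is a simple trajectory that ends with a piece $\gamma([-\delta,0])$. We must find a return that begins with a piece $\gamma([0,\delta])$.

*Step 1: a broken loop.* Fix points $z_+$ and $z_-$ close to the node, on the outgoing and incoming halves of $\gamma$. The linearization along $\gamma$ is controllable on every subinterval. By the inverse function theorem, every point near $z_+$ is the endpoint of a trajectory that begins like $\gamma$ and has $u_1>0$ after the start. Such a trajectory is simple and lies in $\{x_1\ge0\}$. Likewise, a return starts at every point near $z_-$.

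By local controllability and approximation, some piecewise constant control steers all points near $z_+$ to points near $z_-$. The initial states whose trajectories hit the node form a Lipschitz curve. This curve has no interior since $n\ge2$, so we can pick an initial state off it.

We obtain a chain $\sigma_0,\sigma_1,\dots,\sigma_k,\beta$. Here $\sigma_0$ is a simple departure in $\{x_1\ge0\}$, the trajectory $\beta$ is a return, and the other pieces have constant controls and avoid the node. After deleting constant pieces and full periods, these pieces are simple too.

*Step 2: splicing.* We use the first-contact principle of patchy feedback (Ancona and Bressan, 1999). Let $\sigma$ be one of the $\sigma_j$, and let $\beta$ be a return from its endpoint. We construct a return from the initial point of $\sigma$, which begins like $\sigma$ if $j=0$.

If $j>0$ and that point lies on $\beta$, take the tail of $\beta$. Otherwise, choose $t_1<t_2$ in the final piece of $\beta$, so late that after $t_1$ it meets $\sigma$ at most at the node. Extend the control of $\beta$ to a smooth feedback near $\beta([0,t_2])$, with closed-loop field $X$. Take flow-box coordinates $(t,z)$ with $X=\partial_t$ and $\beta=\{z=0\}$, and put
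$$g=\delta(t+\delta)-|z|^2,\qquad P=\{g\ge0,\ t\le t_1\}.$$
For small $\delta>0$, the compact set $P$ contains the endpoint of $\sigma$ but not its initial point. Its face $\{t=t_1\}$ misses $\sigma$.

At the first contact of $\sigma$ with $P$ we have $Dg\,\dot\sigma\ge0$ and $Dg\,X>0$. The two velocities are therefore not opposite, so some linear form is positive on both. Follow $\sigma$ up to this contact, and then follow $X$ inside $P$ to the face. This broken path is injective.

Round its corner by interpolating the two controls over a short time. As that time tends to zero, the rounded path converges uniformly to the broken one, and in $C^1$ away from the corner. Near the corner, the linear form increases along it. So the rounded path is simple.

It reaches $\{t=t_1\}$ arbitrarily close to $\beta(t_1)$ if $\delta$ is small. By controllability of the linearization on $[t_1,t_2]$, a small, smooth, compactly supported addition to the feedback steers it exactly to $\beta(t_2)$. The coordinate $t$ keeps increasing during this correction, and the path stays away from $\sigma$. Continuing along $\beta$ gives the required return.

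Apply this step to $\sigma_k,\dots,\sigma_0$ in turn. The result is a finite-time maneuver from $e$ to itself. Both of its ends are pieces of $\gamma$, so (R) and (M) hold.

**(b)** Let $\mathcal O$ be this loop, and let $k$ and $\mathcal N=\mathcal N_e$ be as in Section A.7. We slow down the departure. For small $\delta$, choose a smooth function $\nu_0$ that equals $|x|^2$ near zero, equals one for $|x|\ge\delta$, and takes values in $(0,1]$ away from zero.

In $\mathcal N\setminus\{0\}$, the set
$$\big(\{x_1>0\}\cup\{\nu_0k_1>\omega(x_1)\}\big)\setminus(\text{the funnel})$$
is an open neighborhood of $\{x_1\ge0\}$. Here $k_1$ is the first component of $k$ in the inputs of (5). Hence there is a smooth $\nu$ on $\mathcal N\setminus\{0\}$, with $\nu_0\le\nu\le1$, that equals $\nu_0$ on $\{x_1\ge0\}$ and one outside this neighborhood.

In the inputs of (5), replace $k$ by $\nu k$. This changes nothing in the funnel or where $|x|\ge\delta$. We still have $\dot x_1>0$ in $\mathcal N\setminus\{0\}$, and (13) still holds for $x_1<0$.

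A solution leaving the node would lie in $\{x_1\ge0\}$, where now $|\dot x|\le C|x|$ near zero. This is impossible, so forward solutions are unique and stop at the node.

Consider a solution with $|x(0)|<\delta$. By (13), it cannot stay in $\mathcal N\cap\{x_1<0\}$ forever. Once $x_1>0$, the speed $\dot x_1$ is bounded below for as long as the solution stays in $\mathcal N$. So in finite time it either reaches the node or leaves $\mathcal N$.

Suppose that it leaves. Between its last visit to $\{|x|\le\delta\}$ and its exit, it solves the unmodified closed loop, for which $\mathcal O$ is stable. It also satisfies $x_1>-\delta$. As $\delta\to0$, the exit point therefore approaches $\mathcal O\cap\partial\mathcal N\cap\{x_1\ge0\}$, uniformly over all such solutions.

From that compact set, the maneuver enters the open core in bounded time while staying at a positive distance from the node. For small $\delta$, our solution does the same, staying near $\mathcal O$ and outside $\{|x|\le\delta\}$. The feedback in the core is unchanged, so the solution reaches $x_e$ in finite time and remains there. $\square$
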